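# Function Approximation by Recurrent Random Neural Networks: Feedback Can Be Removed at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximation power of Gelenbe's random neural network (GNN) when arbitrary feedback is allowed. We show that a simple iteration solves the steady-state equations of every stable GNN at a geometric rate which depends neither on the size of the network nor on its parameters. The supremum of its asymptotic rate is exactly $0.7569\ldots$, the root of $\gamma+e\ln\gamma=0$. It follows that every stable recurrent GNN with $n$ neurons can be uniformly approximated, with error $\epsilon$, by a feedforward GNN with $O(n^4\log n+n^3\log(1/\epsilon))$ neurons. We deduce that the size of the smallest GNN approximating a given Lipschitz function, over all topologies and all real rates, is polynomially equivalent to the Boolean circuit complexity of the function.

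## 1 Introduction

The GNN [1, 2], known in queueing theory as a G-network [3], is a model in which neurons exchange excitatory and inhibitory spikes. It allows feedback of arbitrary topology and still has a product form steady state. Its approximation theory, however, has been developed for feedforward networks. Gelenbe, Mao and Li proved that the bipolar GNN (BGNN) of [4] and the clamped GNN (CGNN) are universal approximators [5], and then that $s$ hidden layers suffice for functions of $s$ variables [6]. Later constructions are surveyed in [7]. The conclusions of [6] raise the problem of choosing the smallest or simplest network for a given function. This leads to two questions. Can a recurrent network be much smaller than every feedforward one? And which property of a function determines the size that it requires?

The difficulty is that the output of a recurrent GNN is defined implicitly, by $n$ quadratic equations. These are usually solved by iteration, and they must be solved again at each step of learning [2, 8]. Direct substitution can be arbitrarily slow. Fourneau [9] gave an iteration which produces upper and lower bounds; see [11] for a recent account. The closest earlier work is that of Meini and Nesti [10]. They recast the problem as a rational matrix equation, and proved global linear convergence of a fixed point iteration and local convergence of Newton's method. The iteration we use is of the same kind as theirs, and neither it nor the fact that it converges is claimed as new. Linear convergence for each network, however, allows the rate to approach 1 as the parameters vary, and so gives no bound on the size of an equivalent feedforward network. We know of no earlier bound which is uniform over all networks.

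We prove that the rate is bounded away from 1 by an absolute constant, and we find the best constant. The proof uses only the conservation of spikes and the stability condition. As a result, the steady state of any GNN can be computed to any relative accuracy with a polynomial number of arithmetic operations, independent of the rates. For stable networks this computation needs no subtraction, so a feedforward GNN can carry it out. Both questions can then be answered up to a polynomial.

Section 2 fixes the notation. The convergence theorems are proved in Section 3. In Section 4 we use them to remove feedback from the GNN, the BGNN and the CGNN. Section 5 characterizes the size of the smallest approximating network, and Section 6 concludes.

## 2 The Recurrent GNN and its Extensions

Each of the $n$ neurons of a GNN holds a non-negative integer potential. While its potential is positive, neuron $i$ fires at rate $r(i)>0$ and loses one unit each time. The spike reaches neuron $j$ as an excitation with probability $p^+(i,j)$, reaches it as an inhibition with probability $p^-(i,j)$, or leaves the network. An excitation adds one unit of potential, and an inhibition removes one if possible. External excitations and inhibitions arrive in Poisson streams of rates $\Lambda(i)$ and $\lambda(i)$. The weights $\omega^\pm(i,j)=r(i)p^\pm(i,j)$ satisfy

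$$\sum_j\,[\omega^+(i,j)+\omega^-(i,j)]\le r(i). \tag{1}$$

The steady-state equations are

$$q_i=\frac{\Lambda(i)+\sum_j q_j\,\omega^+(j,i)}{r(i)+\lambda(i)+\sum_j q_j\,\omega^-(j,i)},\qquad i=1,\dots,n. \tag{2}$$

**Theorem 1.** (Gelenbe [1]) *If (2) has a solution with $0\le q_i<1$ for all $i$, then the stationary probability of the vector of potentials $(k_1,\dots,k_n)$ is $\prod_i(1-q_i)q_i^{k_i}$.*

We call the network *stable* if (2) has a solution with $0\le q_i\le 1$ for all $i$. The value 1 is admitted because the input neurons of [6] can attain it.

Vectors are columns, inequalities between vectors or matrices are entrywise, and $[y]$ is the diagonal matrix with diagonal $y$. Put

$$K_{ij}=(r(i)+\lambda(i))\delta_{ij}-\omega^+(j,i),\qquad B_{ij}=\omega^-(j,i),\qquad \mu_j=\sum_iK_{ij}.$$

Then (2) reads $(K+[Bq])q=\Lambda$, and (1) gives

$$\sum_iB_{ij}\le\mu_j. \tag{3}$$

We assume throughout that excitation cannot be trapped: from each neuron, some path of excitatory connections, possibly of length zero, leads to a neuron $j$ with $\mu_j>0$.

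For $y\ge0$ write $K+[y]=D-W$, where $D=[r+\lambda+y]$ and $W_{ij}=\omega^+(j,i)$. By our assumption $D^{-1}W$ has spectral radius less than 1, so

$$G(y):=(K+[y])^{-1}=\sum_{k\ge0}(D^{-1}W)^kD^{-1}.$$

Thus $G(y)$ is non-negative and non-increasing in $y$, and the positions of its zero entries do not depend on $y$. Principal submatrices of $K+[y]$ also have non-negative inverses. Taking column sums gives

$$(\mu+y)^{\mathsf T}G(y)=\mathbf 1^{\mathsf T}. \tag{4}$$

A GNN with input $X=(x_1,\dots,x_s)\in[0,1]^s$ has $\Lambda(i)=x_i$ for $i\le s$, and all its other parameters are constant. It is called stable if it is stable for every $X$. Its output is the value $q_O(X)$ at a designated neuron $O$. It is *feedforward* if its connections contain no cycle.

### 2.1 The BGNN and CGNN Models

The output of a CGNN is $A_O+c$, where $A_O=q_O/(1-q_O)$ is the average potential and $c$ is a real constant. A BGNN has positive and negative neurons. Its output is the sum of the signed average potentials of one neuron of each kind [6].

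In a BGNN, exchange $\omega^+$ and $\omega^-$ on each connection between neurons of opposite kinds, and exchange $\Lambda$ and $\lambda$ at each negative neuron. Equations (11)–(14) of [6] then become (2). Hence both extensions differ from the GNN only in how the output is read. Our assumptions on a BGNN refer to this equivalent GNN.

## 3 A Universal Rate of Convergence for the Steady-State Equations

We freeze the inhibitory flows, solve the linear system which remains, and repeat:

$$v^0=0,\qquad v^{t+1}=\Phi(v^t),\qquad \Phi(v)=G(Bv)\Lambda. \tag{5}$$

If $q\ge0$ solves (2), then $(K+[Bv])(\Phi(v)-q)=[q]B(q-v)$. Therefore

$$\Phi(v)-q=M(v)(q-v),\qquad M(v):=G(Bv)[q]B\ge0. \tag{6}$$

The even iterates thus lie below $q$ and the odd iterates above it. The errors $w^t=|v^t-q|$ satisfy

$$w^0=q,\qquad w^{t+1}=M(v^t)w^t. \tag{7}$$

### 3.1 Technical Premises

We need two lemmas, whose proofs are in the Appendix. Let $0<\alpha<1$ and $\beta=1+\alpha$. When all $\mu_i>0$, each vector $h>0$ defines a norm by

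$$\|w\|_h^\beta=\sum_i\mu_i\frac{|w_i|^\beta}{h_i^\alpha}.$$

The first lemma is the source of the universal constant. Its proof is a convexity argument of the kind used for Hardy's inequality.

**Lemma 1.** *Assume $\mu>0$. Let $y\ge0$ and $h>0$ be such that $b:=(K+[y])h\ge0$. Let $c>0$ and $0\le q\le\mathbf 1$ be vectors with*

$$y_ih_i+\alpha b_i\ge q_i(Bc)_i\quad\text{for all } i. \tag{8}$$

*Then for every $w\ge0$,*

$$\|G(y)[q]Bw\|_h^\beta\le\alpha^\alpha\|w\|_c^\beta.$$

The second lemma limits the growth of relative errors in one step.

**Lemma 2.** *If $y\ge0$, $h\ge0$ and $(K+[y])h\ge0$, then $G(y)[y]h\le nh$.*

### 3.2 Convergence for Every Stable Network

**Theorem 2.** *For every stable GNN with $n$ neurons, (2) has exactly one non-negative solution $q$. For all $t\ge0$ and all $i$,*

$$\sum_j\mu_j|v^t_j-q_j|\le0.9^{\,t-1}\sum_j\mu_jq_j, \tag{9}$$

$$|v^t_i-q_i|\le(6n)^{3n}\,0.9^{\,t}\max\{v_i^t,q_i\}. \tag{10}$$

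**Proof:** Fix a solution $q$ with $0\le q\le\mathbf 1$. Every non-negative solution lies between the even and the odd iterates, so uniqueness will follow from (10).

*Step 1: reduction to $q>0$ and $\mu>0$.* The support of $G(y)\Lambda$ does not depend on $y$. Hence a neuron with $q_i=0$ has $v_i^t=0$ for all $t$, and it receives no excitation from neurons with $q_j>0$. We delete such neurons and let the inhibitory spikes addressed to them leave the network. The remaining iterates and the remaining $\mu_j$ are unchanged.

Next replace $\lambda(i)$ by $\lambda(i)+\eta$ and $\Lambda(i)$ by $\Lambda(i)+\eta q_i$, where $\eta>0$. This preserves $q$ and makes $\mu>0$. Each iterate is continuous in $\eta$, so the bounds pass to the limit $\eta\to0$.

*Step 2: two steps contract.* Let $l=v^{2m}$ and $u=v^{2m+1}$, so that $l\le q\le u$. Apply Lemma 1 with

$$y=Bl,\qquad c=q,\qquad h=u+(u-q)/\alpha.$$

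By (5) and (6), $b=\Lambda+[q]B(q-l)/\alpha\ge0$. Since $h\ge q$,

$$y_ih_i+\alpha b_i\ge q_i(Bl)_i+q_i(B(q-l))_i=q_i(Bq)_i,$$

so (8) holds. As $h\le(\beta/\alpha)u$, we obtain for $w\ge0$

$$\|M(l)w\|_u^\beta\le(\beta/\alpha)^\alpha\|M(l)w\|_h^\beta\le\beta^\alpha\|w\|_q^\beta.$$

Now apply Lemma 1 with $y=Bu$, $c=u$ and $h=q$. Here $b=\Lambda+[q]B(u-q)\ge0$ and $y_ih_i=q_i(Bu)_i$, so

$$\|M(u)w\|_q^\beta\le\alpha^\alpha\|w\|_u^\beta.$$

Take $\alpha=1/4$ and put $N_m=M(u)M(l)$. Since $(\alpha\beta)^{\alpha/\beta}=(5/16)^{1/5}<0.8$,

$$\|N_mw\|_q\le0.8\,\|w\|_q\qquad(w\ge0). \tag{11}$$

*Step 3: proof of (9).* Let $S=\sum_j\mu_jq_j=\|q\|_q^\beta$. By Hölder's inequality, (7) and (11),

$$\mu^{\mathsf T}w^{2m}\le\|w^{2m}\|_q\,S^{\alpha/\beta}\le0.8^mS.$$

By (4), (3) and $q\le\mathbf 1$, we have $\mu^{\mathsf T}M(v)\le q^{\mathsf T}B\le\mu^{\mathsf T}$ for every $v\ge0$. Hence also $\mu^{\mathsf T}w^{2m+1}\le0.8^mS$, and (9) follows.

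*Step 4: growth of relative errors.* Lemma 2 with $h=q$ gives

$$M(u)u=G(Bu)[Bu]q\le nq.$$

Lemma 2 with $h=u$ gives

$$M(l)q=(u-q)+G(Bl)[Bl]q\le(n+1)u. \tag{12}$$

Thus $N_mq\le\Gamma q$, where $\Gamma=n(n+1)$.

Set $\tilde N_m=[q]^{-1}N_m[q]$. This matrix advances the relative errors $w^{2m}_i/q_i$ by two steps, and its row sums are at most $\Gamma$. For a vector $\nu>0$ write $|\theta|_\nu=(\sum_i\nu_i|\theta_i|^\beta)^{1/\beta}$. With $\pi_i=\mu_iq_i$, inequality (11) says that $|\tilde N_m\theta|_\pi\le0.8|\theta|_\pi$ for $\theta\ge0$.

*Step 5: compressing the weights.* The weights $\pi_i$ may be arbitrarily far apart, so we replace them. Number the neurons so that $\pi_1\le\dots\le\pi_n$, and put

$$R=n(100\Gamma)^\beta,\qquad \nu_1=1,\qquad \nu_{i+1}/\nu_i=\min\{\pi_{i+1}/\pi_i,\,R\}.$$

Write $\tilde N_m=N'+N''$, where $N'$ keeps the entries $(k,i)$ with $\nu_k/\nu_i\le\pi_k/\pi_i$. For any other entry we have $k<i$, and some ratio between $k$ and $i$ was reduced to $R$. So $\nu_k\le\nu_i/R$ for the entries of $N''$.

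Given $\theta\ge0$, let $\xi_i=(\nu_i/\pi_i)^{1/\beta}\theta_i$. Then $(\nu_k/\pi_k)^{1/\beta}(N'\theta)_k\le(\tilde N_m\xi)_k$, whence

$$|N'\theta|_\nu\le|\tilde N_m\xi|_\pi\le0.8|\xi|_\pi=0.8|\theta|_\nu.$$

Also $\nu_k^{1/\beta}(N''\theta)_k\le\Gamma R^{-1/\beta}|\theta|_\nu$ for each $k$, whence

$$|N''\theta|_\nu\le\Gamma(n/R)^{1/\beta}|\theta|_\nu=0.01|\theta|_\nu.$$

Therefore $|\tilde N_m\theta|_\nu\le0.81|\theta|_\nu$ for all $m$.

The initial vector of relative errors is $\mathbf 1$, and $1\le\nu_i\le R^{n-1}$. Hence

$$\frac{w_i^{2m}}{q_i}\le0.81^m(nR^{n-1})^{1/\beta}\le0.9^{2m}\,n\,(200n^3)^{n-1}.$$

This proves (10) for even $t$. By (7) and (12), $w_i^{2m+1}/u_i$ is at most $n+1$ times the same bound, which proves (10) for odd $t$. **Q.E.D.**

For $0<\epsilon<1$, let $T=T(n,\epsilon)$ be the least even integer not smaller than $30n\ln(6n)+10\ln(1/\epsilon)$. By (10),

$$(1-\epsilon)q\le v^T\le q. \tag{13}$$

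**Remark 1 (Dependence on $n$).** The bound (9) does not involve $n$, but (13) cannot hold with fewer than $n$ steps in general. Let neuron $i<n$ send all its spikes as inhibitions to neuron $i+1$. Set $r(i)=a^{-i}$, $\lambda=0$, $\Lambda(1)=r(1)$ and $\Lambda(i+1)=r(i)+r(i+1)$. Then $q=\mathbf 1$ and $v_{i+1}^{t+1}=\varphi(v_i^t)$, where $\varphi(x)=(1+a)/(1+ax)$. Since $\varphi(\varphi(x))\le x+1/a$, we have $v_n^t\le t/(2a)$ for even $t<n$, and $a$ may be arbitrarily large.

### 3.3 The Best Possible Rate

Let $\alpha_0=0.2784\ldots$ be the root of $1+\alpha+\ln\alpha=0$, and put

$$\gamma_0=e^{-\alpha_0}=e\,\alpha_0=0.7569\ldots$$

**Theorem 3.** *For every stable GNN, the limit $\gamma=\lim_{t\to\infty}(\max_i|v_i^t-q_i|)^{1/t}$ exists and is at most $\gamma_0$. The supremum of $\gamma$ over all stable networks equals $\gamma_0$, even if all $q_i<1$ is required.*

**Proof:** Delete the neurons with $q_i=0$ as before. (If none remain, then $\gamma=0$.) The matrices $M(v^t)$ converge to $M(q)$ and have the same zero entries. So there are positive numbers $\delta_t\to1$ with $\delta_tM(q)\le M(v^t)\le\delta_t^{-1}M(q)$. Since $q>0$, (7) shows that $\gamma$ exists and equals the spectral radius of $M(q)$.

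If $\mu>0$, apply Lemma 1 with $y=Bq$, $h=c=q$ and $\alpha=\alpha_0$. It gives

$$\gamma\le\alpha_0^{\alpha_0/(1+\alpha_0)}=e^{-\alpha_0}.$$

The general case follows from the perturbation in Step 1 above and the continuity of the spectral radius.

For the lower bound, fix positive integers $a$ and $L$, and put

$$\kappa=\frac{\alpha_0}{a+1},\qquad\zeta=1+\frac{1+\alpha_0}{a+1}.$$

Take neurons $(j,m)$ with $|j|\le aL$ and $0\le m\le aL$. Now set:

- $r(j,m)=\zeta^j(1+\kappa)^m$.
- For $m\ge1$, neuron $(j,m)$ sends all its spikes as excitations to $(j,m-1)$.
- $\Lambda(j,aL)=(1+\kappa)r(j,aL)$, and there is no other external excitation.
- Neuron $(j,m)$ is inhibited with weight $\kappa r(j,m)$ by neuron $(j+m-a,0)$ if that neuron exists. Otherwise it is inhibited externally at this rate.

The total weight leaving $(i,0)$ is at most

$$\sum_{m\ge0}\kappa\,\zeta^{i+a-m}(1+\kappa)^m=\alpha_0\,\zeta^{a+1}\zeta^i<\alpha_0e^{1+\alpha_0}\zeta^i=r(i,0).$$

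So (1) holds, and $q=\mathbf 1$ solves (2).

Solving the linear equations along chain $j$ shows that $G(Bq)$ has the entry $1/((1+\kappa)r(j,m))$ in row $(j,0)$ and column $(j,m)$. Hence $M(q)$ has the entry $\kappa/(1+\kappa)$ in row $(j,0)$ and column $(j+m-a,0)$, whenever these neurons exist and $0\le m\le aL$.

Each sequence of non-negative integers $m_1,\dots,m_L$ with sum $aL$ now gives a closed walk of length $L$ from $(0,0)$, with steps $m_k-a$. This walk stays in the range $|j|\le aL$. The number of such sequences is

$$\binom{aL+L-1}{L-1}\ge\frac{(aL)^L}{a\,L!}.$$

A diagonal entry of $M(q)^L$ is at most $\gamma^L$, so

$$\gamma\ge\frac{\kappa}{1+\kappa}\cdot\frac{aL}{(a\,L!)^{1/L}}.$$

Letting $L\to\infty$ and then $a\to\infty$, the right side tends to $e\alpha_0=\gamma_0$.

Finally, replace $\Lambda$ by $(1-\eta)\Lambda$ and $\lambda$ by $\lambda+\eta B\mathbf 1$. The solution becomes $(1-\eta)\mathbf 1$, and $M(q)$ is multiplied by $1-\eta$. **Q.E.D.**

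### 3.4 Networks with Saturated Neurons

When stability is not known in advance, it is customary to replace the right side of (2) by its minimum with 1 [7, 8]. We call the result the *saturated equations*. They have a solution by Brouwer's theorem.

**Theorem 4.** *For every GNN with $n$ neurons, the saturated equations have a unique solution $q$. A vector $v$ with $(1-\epsilon)q\le v\le q$ can be computed with $O(n^4(n\log n+\log(1/\epsilon)))$ arithmetic operations and comparisons, whatever the rates. For a stable network, $O(n^3(n\log n+\log(1/\epsilon)))$ operations suffice.*

**Proof:** The last statement follows from (13). For the general case, given $v\ge0$, define

$$F_v(u)_i=\frac{\Lambda(i)+(Wu)_i}{r(i)+\lambda(i)+(Bv)_i}.$$

The map $u\mapsto\min\{\mathbf 1,F_v(u)\}$ is monotone. Its increments are bounded by those of a non-negative linear map with spectral radius less than 1. It therefore has a unique fixed point $\Psi(v)$, to which its iterates converge. In particular $u\ge\min\{\mathbf 1,F_v(u)\}$ implies $u\ge\Psi(v)$, and likewise with both inequalities reversed. It follows that $\Psi$ is non-increasing.

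We compute $\Psi(v)$ by the method of Goodman and Massey [12]. Start with $u=\mathbf 1$ and an empty set $I$. Add to $I$ all $i$ with $F_v(u)_i<1$. Then solve $u_i=F_v(u)_i$ for $i\in I$, keeping $u_i=1$ elsewhere, and repeat. The vector $u$ never increases, and it equals $\Psi(v)$ when no new index is found. This takes at most $n$ linear solves.

Let $q$ solve the saturated equations, so that $\Psi(q)=q$. For each $i$ with $F_q(q)_i>1$, increase $\lambda(i)$ until this ratio equals 1. The modified network is stable with solution $q$. Let $\Phi'$ be its map (5). We claim that

$$v\le q\ \Rightarrow\ q\le\Psi(v)\le\Phi'(v),\qquad\quad v\ge q\ \Rightarrow\ \Phi'(v)\le\Psi(v)\le q.$$

Put $u=\Phi'(v)$. If $v\le q$, then $u\ge q$. So $u_i\ge1$ at the modified neurons and $u_i=F_v(u)_i$ at the others, and hence $u\ge\min\{\mathbf 1,F_v(u)\}$. If $v\ge q$, then $u\le q\le\mathbf 1$ and $u\le F_v(u)$. This proves the claim.

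Since $\Phi'$ is non-increasing, induction shows that the $t$-th iterate of $\Psi$ from $0$ lies between $q$ and the $t$-th iterate of $\Phi'$ from $0$. By (13), $T(n,\epsilon)$ iterations of $\Psi$ give the required vector. These iterates do not depend on the choice of $q$, so $q$ is unique. **Q.E.D.**

## 4 Approximation of Recurrent Networks by Feedforward Networks

### 4.1 Technical Premises

A *positive program* starts from $x_1,\dots,x_s$. Each step produces a non-negative real constant, or the sum, product or quotient of two earlier values. No denominator may vanish on $[0,1]^s$. These are the subtraction-free circuits of [14]; their use for approximation is discussed in [15].

The following lemmas are proved in the Appendix. The first is the elimination method of Grassmann, Taksar and Heyman [13].

**Lemma 3.** *The vector $\Phi(v)$ can be computed from $X$ and $v\ge0$ in $O(n^3)$ steps of a positive program.*

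The next lemma shows that (1) places no restriction on feedforward computation.

**Lemma 4.** *Let $g_j=x_j$ for $j\le s$, and for $s<j\le m$ let*

$$g_j=\frac{a_{j0}+\sum_{1\le i<j}a_{ji}g_i}{b_{j0}+\sum_{1\le i<j}b_{ji}g_i},$$

*with non-negative coefficients and $b_{j0}>0$. Let $c_j>0$ satisfy $c_jg_j\le1$ on $[0,1]^s$, with $c_j=1$ for $j\le s$. Then there is a stable feedforward GNN with $m$ neurons such that $q_j=c_jg_j$ for all $j$. It connects $i$ to $j$ only if $a_{ji}+b_{ji}>0$.*

**Lemma 5.** *Let a positive program with $m$ steps compute $g:[0,1]^s\to[0,1]$. For every $\delta>0$ there is a stable feedforward GNN with at most $s+2m+1$ neurons such that $|q_O-g|\le\delta$ on $[0,1]^s$. Each further $[0,1]$-valued result of the same program can be approximated with one more neuron.*

### 4.2 Removing Feedback

**Theorem 5.** *Consider any stable GNN with $n$ neurons and output $q_O$. For every $0<\epsilon<1$ and $\delta>0$, there is a stable feedforward GNN with*

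$$O\big(n^4\log n+n^3\log(1/\epsilon)\big)$$

*neurons whose output $\tilde q_O$ satisfies*

$$|\tilde q_O(X)-q_O(X)|\le\epsilon\,q_O(X)+\delta\qquad\text{for all }X\in[0,1]^s.$$

*The implied constant is absolute. In particular, the size does not depend on $\delta$ or on the rates of the given network.*

**Proof:** The number $T=T(n,\epsilon)$ is the same for all $X$. By Lemma 3, $v^T$ is computed by a positive program with $O(n^3T)$ steps. By (13), $v^T_O$ takes values in $[0,1]$ and differs from $q_O$ by at most $\epsilon q_O$. Apply Lemma 5. **Q.E.D.**

Some error is unavoidable. A single self-inhibiting neuron with $\Lambda=x$, $\lambda=0$ and $r=\omega^-=1$ has $q=(\sqrt{1+4x}-1)/2$, whereas every feedforward output is a rational function.

**Theorem 6.** *Consider a stable BGNN or CGNN with $n$ neurons, whose average output potentials are at most $A$ in absolute value on $[0,1]^s$. Its output is uniformly approximated, with error $\epsilon\in(0,1)$, by a feedforward network of the same kind with $O(n^4\log n+n^3\log((1+A)/\epsilon))$ neurons.*

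**Proof:** Pass to the equivalent GNN of Section 2.1. As in Theorem 5, approximate the value $q$ at each of its one or two output neurons by $\tilde q$, with error at most $\epsilon/(8(1+A)^2)$. Since $1-q\ge1/(1+A)$, each average potential changes by

$$\frac{|\tilde q-q|}{(1-q)(1-\tilde q)}\le\frac\epsilon4.$$

For a CGNN, keep the clamping constant. For a BGNN, make the appropriate output neuron negative by reversing the exchange of Section 2.1. **Q.E.D.**

When every feedback loop passes through an inhibitory connection, the number of layers can be bounded independently of the number of neurons. As in [6], connections may skip layers.

**Theorem 7.** *Consider a stable GNN in which every excitatory path has at most $H$ connections. For each even $t\ge2$, there is a stable feedforward GNN with at most $(H+1)t+1$ layers and $s+nt$ neurons, $n$ of which have values $\tilde q_i$ satisfying*

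$$\sum_i\mu_i|\tilde q_i(X)-q_i(X)|\le0.9^{\,t-1}\sum_i\mu_iq_i(X)\qquad\text{for all }X\in[0,1]^s.$$

**Proof:** For $1\le\tau\le t$,

$$v_i^\tau=\frac{\Lambda(i)+\sum_jv_j^\tau\,\omega^+(j,i)}{r(i)+\lambda(i)+\sum_jv_j^{\tau-1}\omega^-(j,i)}.$$

For each $\tau$, arrange these $n$ values in $H+1$ layers according to the length of the longest excitatory path ending at $i$. They then have the form required by Lemma 4. Since $v^t\le q\le\mathbf 1$, the last $n$ values need no scaling. Now use (9). **Q.E.D.**

## 5 The Size of the Smallest Approximating Network

Let $f:[0,1]^s\to[0,1]$. The *grid of resolution $b$* consists of the points whose coordinates belong to $\{0,2^{-b},\dots,1-2^{-b}\}$. A Boolean circuit *evaluates $f$ with error $\epsilon$ at resolution $b$* if, given the $sb$ binary digits of any grid point $X$, it outputs the digits of a number in $[0,1]$ within $\epsilon$ of $f(X)$. Its gates are NOT and two-input AND and OR. Its size counts gates and outputs.

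Two more lemmas are proved in the Appendix. The first shows that arbitrary real constants give no additional power. It shortens large numbers by means of integer programming, an idea found in related forms in [17, 18].

**Lemma 6.** *If a positive program with $m$ steps computes $g:[0,1]^s\to[0,1]$, then a Boolean circuit of size polynomial in $m+s+b+k$ evaluates $g$ with error $2^{-k}$ at resolution $b$.*

**Lemma 7.** *Let $g:[0,1]^s\to[0,1]$ be computed from $X$ in $m$ steps, each of which produces a constant in $[0,1]$, or the sum, difference or maximum of two earlier values. Then a positive program with $O(m(m+k))$ steps and result in $[0,1]$ approximates $g$ uniformly with error $2^{-k}$.*

**Theorem 8.** *There is a polynomial $P$ such that the following hold for all $f:[0,1]^s\to[0,1]$ and all positive integers $b,k$.*

*(i) Suppose that a stable GNN with $n$ neurons, of any topology and with any real rates, approximates $f$ uniformly with error $2^{-k}$. Then a circuit of size at most $P(n+b+k)$ evaluates $f$ with error $2\cdot2^{-k}$ at resolution $b$.*

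*(ii) Suppose that $|f(X)-f(X')|\le2^{-k}$ whenever $\|X-X'\|_\infty\le2^{-b}$, and that a circuit of size $S$ evaluates $f$ with error $2^{-k}$ at resolution $b$. Then a stable feedforward GNN with at most $P(S+s+b+k)$ neurons approximates $f$ uniformly with error $3\cdot2^{-k}$.*

**Proof:** For (i), take $T=T(n,2^{-k-1})$. The function $v_O^T$ has values in $[0,1]$, is within $2^{-k-1}$ of $q_O$, and is computed by a positive program with $O(n^3T)$ steps. Apply Lemma 6 with $k+1$ in place of $k$.

For (ii), we first construct a computation of the type in Lemma 7. Minima are available, since $\min(u,v)=u+v-\max(u,v)$. Binary digits are discontinuous functions of $X$, and we deal with this by the known device of shifting the input and taking a median (compare [19, 20]).

Let $\tau$ be the largest power of 2 with $(2s+1)\tau\le2^{-b}$. The function $\chi(z)=\min\{1,\max\{0,z/\tau\}\}$ takes $O(b+\log s)$ steps, by repeated doubling. Starting from $z_0=z$, define

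$$d_j=\chi(z_{j-1}-2^{-j}),\qquad z_j=z_{j-1}-\min\{d_j,2^{-j}\},\qquad j=1,\dots,b.$$

Call $z$ *good* if it lies in none of the open intervals $(i2^{-b},\,i2^{-b}+\tau)$, where $i$ is an integer. For good $z$, induction shows that every $d_j$ is 0 or 1. If moreover $0\le z\le1$, then $0\le z-\sum_jd_j2^{-j}\le2^{-b}$. If instead $z>1$, all the $d_j$ equal 1.

Apply this procedure to the coordinates of the $2s+1$ points $X+h\tau\mathbf 1$, $h=0,\dots,2s$. Each coordinate fails to be good for at most one $h$. So for at least $s+1$ values of $h$, we obtain the digits of a grid point within $2^{-b}$ of $X$.

For each $h$, simulate the circuit by $\min$, $\max$ and $u\mapsto1-u$. Convert its output digits $o_j$ to the number $\sum_j\min\{o_j,2^{-j}\}$. At least $s+1$ of these $2s+1$ numbers lie in $[0,1]$ and within $2\cdot2^{-k}$ of $f(X)$. The same is therefore true of their median, which takes $O(s^2)$ further steps.

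The whole computation has polynomial length. Apply Lemmas 7 and 5, each with error $2^{-k-1}$. **Q.E.D.**

If $f$ has Lipschitz constant $C\ge1$, we can take $b=k+\lceil\log_2C\rceil$. The smallest recurrent GNN, the smallest feedforward GNN and the smallest Boolean circuit for $f$ then have polynomially related sizes. The relation allows a constant factor in the error and polynomial dependence on $s$, $k$ and $\log C$. Part (ii) also shows that neither bipolar neurons nor clamping is needed to approximate a continuous function with values in $[0,1]$.

## 6 Conclusions

The conservation of spikes, together with stability, limits the strength of feedback in the GNN. Once the excitatory flows have been solved for, the remaining loop gain is at most $0.7569\ldots$ in every stable network, and no smaller constant is valid. This yields a method for the steady-state equations whose operation count is polynomial and independent of the rates.

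It also shows that the restriction to feedforward networks in [5, 6] costs at most a polynomial in size. The size of the smallest GNN for a given function, a problem raised in [6], is determined up to a polynomial by the circuit complexity of that function.

These results concern the steady state and the number of neurons. Our feedforward networks may use widely separated firing rates, and we make no claim about the time their spike processes take to reach equilibrium. We also leave open the best exponent in Theorem 5, and whether the term $n\log n$ in $T(n,\epsilon)$ can be reduced to $n$.

## Appendix: Proofs of the Technical Lemmas

**Proof of Lemma 1:** Put

$$g=[q]Bw,\qquad\theta_i=\frac{(G(y)g)_i}{h_i},\qquad f_{ji}=h_j\,\omega^+(j,i),\qquad F_i=(r(i)+\lambda(i)+y_i)h_i.$$

The definitions of $b$, $\theta$ and $\mu$ give, respectively,

$$\sum_jf_{ji}=F_i-b_i,\qquad\sum_jf_{ji}\theta_j=F_i\theta_i-g_i,\qquad\sum_jf_{ij}=F_i-(\mu_i+y_i)h_i.$$

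By convexity, $\theta_j^\beta\ge\beta\theta_i^\alpha\theta_j-\alpha\theta_i^\beta$. Multiply by $f_{ji}$, sum over $j$, and use the first two identities:

$$\sum_jf_{ji}\theta_j^\beta\ge(F_i+\alpha b_i)\theta_i^\beta-\beta g_i\theta_i^\alpha.$$

Sum over $i$, and use the third identity and then (8):

$$\sum_i\mu_ih_i\theta_i^\beta\le\sum_i\big[\beta g_i\theta_i^\alpha-(y_ih_i+\alpha b_i)\theta_i^\beta\big]\le\sum_{i,j}q_iB_{ij}\big[\beta w_j\theta_i^\alpha-c_j\theta_i^\beta\big].$$

The left side is $\|G(y)g\|_h^\beta$. As a function of $\theta_i\ge0$, the last bracket is largest at $\theta_i=\alpha w_j/c_j$, where it equals $\alpha^\alpha w_j^\beta/c_j^\alpha$. Finally $\sum_iq_iB_{ij}\le\mu_j$, by (3) and $q\le\mathbf 1$. **Q.E.D.**

**Proof of Lemma 2:** Fix $i$, and let $z$ be $y_ih_i$ times the $i$-th column of $G(y)$. By (4), $y_iG(y)_{ii}\le1$, so $z_i\le h_i$. The vector $(K+[y])(h-z)$ is non-negative in every row other than $i$.

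In those rows, move the terms containing $h_i-z_i$ to the right side. As the off-diagonal entries of $K$ are non-positive, the right side remains non-negative. The remaining principal submatrix has a non-negative inverse, so $z\le h$. Summing over $i$ proves the lemma. **Q.E.D.**

**Proof of Lemma 3:** Compute $y=Bv$ in $O(n^2)$ steps. The system $(K+[y])u=\Lambda$ has the form

$$u_i\Big(\rho_i+\sum_{j\ne i}w_{ij}\Big)=a_i+\sum_{j\ne i}u_jw_{ji},$$

where $w_{ij}=\omega^+(i,j)$, $\rho_i=\mu_i+y_i$ and $a_i=\Lambda(i)$. The $\mu_i$ are non-negative constants of the program.

Put $d=\rho_n+\sum_{j<n}w_{nj}$. Then $d>0$, since otherwise the last column of the system would vanish. Substitute

$$u_n=\Big(a_n+\sum_{j<n}u_jw_{jn}\Big)\Big/d$$

into the other equations. We obtain a nonsingular system of the same form in $n-1$ unknowns, with

$$w'_{ij}=w_{ij}+\frac{w_{in}w_{nj}}d\quad(i\ne j),\qquad\rho_i'=\rho_i+\frac{w_{in}\rho_n}d,\qquad a_i'=a_i+\frac{a_nw_{ni}}d.$$

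Repeat, and then substitute backwards. This takes $O(n^3)$ steps, none of which is a subtraction. **Q.E.D.**

**Proof of Lemma 4:** Give the input neurons $\Lambda(j)=x_j$, $\lambda(j)=0$ and $r(j)=1$. For $j=s+1,\dots,m$ in turn, set:

- $r(j)=\tau_jb_{j0}$, $\ \Lambda(j)=\tau_jc_ja_{j0}$, $\ \lambda(j)=0$,
- $\omega^+(i,j)=\tau_jc_ja_{ji}/c_i$ and $\omega^-(i,j)=\tau_jb_{ji}/c_i$ for $i<j$.

Choose $\tau_j>0$ so small that $\omega^+(i,j)+\omega^-(i,j)\le2^{-j}r(i)$ for all $i<j$. Then (1) holds with strict inequality. The factor $\tau_j$ cancels in (2), so $q_j=c_jg_j$ by induction. **Q.E.D.**

**Proof of Lemma 5:** For $\eta>0$, replace each quotient $u/v$ by $u/(\eta+v)$, and each product $uv$ by

$$\frac u{\eta+\dfrac1{\eta+v}}.$$

Each step of the program is now at most two steps of the form in Lemma 4.

The original values are continuous on the compact cube, and the original denominators are bounded away from zero. By induction, all the modified values converge uniformly to the original ones as $\eta\to0$. Choose $\eta$ so that the modified result is within $\delta/2$ of $g$, and add a last step dividing it by $1+\delta/2$. The result lies in $[0,1]$ and is within $\delta$ of $g$.

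Apply Lemma 4, with $c_j=1$ for this last step and sufficiently small $c_j$ for the other non-input steps. Further results are treated in the same way. **Q.E.D.**

**Proof of Lemma 6:** Let $\ell=m+b+k+5$. Represent each non-zero number as $\sigma2^E$, where $E$ is an integer and $\sigma\in[1,2)$ has $\ell$ binary digits after the point. Zero is marked by a flag. The inputs are represented exactly. We truncate each constant and the result of each step.

A truncation changes the logarithm of a value by at most $2^{1-\ell}$. A sum, product or quotient of positive numbers at most doubles the largest previous error in the logarithm, and zeros are computed exactly. The final error in the logarithm is therefore at most $2^{m+1-\ell}\le2^{-k-4}$. Truncating the result to $k+2$ digits after the point, and capping it at 1, gives error at most $2^{-k}$.

It remains to shorten the exponents $E_1,\dots,E_{m'}$ of the non-zero constants, where $m'\le m$. For a fixed input, induction shows that the exponent produced at step $j$ is $a_0+\sum_ia_iE_i$, with integer coefficients satisfying

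$$\sum_{i\ge1}|a_i|\le2^j,\qquad|a_0|+1\le2^j(b+1).$$

Exponents influence the digits only in additions and in the final conversion. An addition needs the difference of two exponents if this is at most $\ell+1$ in absolute value, and otherwise only its sign. The final conversion needs the exponent only if it lies between $-k-2$ and $0$, and otherwise only its sign. Hence, with the digits of the constants fixed, the outputs on all grid points are determined by the signs at $(E_i)$ of the affine forms whose coefficients are integers bounded by

$$C=2^{m+1}(b+1)+\ell+1.$$

Prescribing all these signs gives a finite system of integer linear inequalities with coefficients bounded by $C+1$. This system has the integer solution $(E_i)$. By [16, Theorem 17.1], an integer system $Az\le c$ in $m'$ unknowns which has an integer solution has one with $|z_i|\le(m'+1)\Delta$, where $\Delta$ is the largest absolute value of a subdeterminant of $(A\ c)$. Here $\Delta\le(m+1)!\,(C+1)^{m+1}$.

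We may therefore replace the $E_i$ by integers with polynomially many digits, without changing any output. All intermediate exponents then also have polynomially many digits, and every step is performed by a Boolean circuit of polynomial size. **Q.E.D.**

**Proof of Lemma 7:** Represent the value at step $j$ as $u^+-u^-$, with $u^\pm\in[1,2^{j+1}]$. An input or constant $x$ is represented by $(1+x,1)$. The sum, difference and maximum of $u$ and $v$ are represented by

$$(u^++v^+,\ u^-+v^-),\qquad(u^++v^-,\ u^-+v^+),\qquad\big(\max\{u^++v^-,\,v^++u^-\},\ u^-+v^-\big).$$

Let $N=2^J$. Replace each maximum of two positive numbers $a$ and $c$ by

$$\frac{a^{N+1}+c^{N+1}}{a^N+c^N},$$

which takes $O(J)$ steps by repeated squaring. This value lies between $a$ and $c$. If $z=c/a\le1$, it differs from $a$ by at most $a(1-z)z^N\le a/N$. By induction, each component at step $j$ has error at most $j2^{j+1}/N$.

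Let $(u^+,u^-)$ be the last computed pair, and put $z=u^-/u^+$. Form

$$\frac{u^+}{\prod_{i=0}^{J-1}(1+z^{2^i})}=\frac{u^+}{1+z+\dots+z^{N-1}}.$$

This differs from $\max\{u^+-u^-,0\}$ by at most $u^+/N$. For $z\ge1$ this is immediate, and for $z<1$ the difference is $u^+z^N/(1+z+\dots+z^{N-1})$.

The total error is at most $(2m+1)2^{m+1}/N$, which is below $2^{-k-1}$ for some $J=O(m+k)$. Dividing the result by $1+2^{-k-1}$ puts it in $[0,1]$, with error at most $2^{-k}$. **Q.E.D.**
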